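# Worst-case rates of a family of three-term conjugate gradient methods: the role of the descent parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Baali, Narushima and Yabe introduced three-term conjugate gradient methods satisfying $g_k^Td_k=-\gamma_k\|g_k\|^2$, with $\gamma_k$ chosen from an interval containing 1. We ask whether this freedom changes the worst-case rate on smooth convex functions. If the interval has positive length, however small, we construct a member with the optimal rate $O(1/N^2)$ for exact or generalized strong Wolfe line searches. It uses the Lipschitz constant of the gradient and allows $\beta_k<0$. For exact line searches, with the error measured against the initial distance to a minimizer, both freedoms are necessary. With $\gamma_k\equiv1$, the best rate over all real $\beta_k$ is $\Theta(1/N)$. With the usual lower safeguard on $\beta_k$, and third vectors in the span of the gradients, there is no uniform rate. For such third vectors we also determine, up to a logarithm, how many iterations pass before a narrow interval begins to help.

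**Keywords** Unconstrained optimization · Three-term conjugate gradient method · Sufficient descent condition · Acceleration · Lower bound

## 1 Introduction

We study the minimization of a differentiable function $f:\mathbb R^n\to\mathbb R$ by iterations $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Extending the method of [11], Al-Baali, Narushima and Yabe [1] proposed the directions

$$
d_k=\begin{cases}-g_k&\text{if }k=0\text{ or }|g_k^Tp_k|\le\theta\|g_k\|\|p_k\|,\\ -g_k+\beta_kd_{k-1}+\eta_kp_k&\text{otherwise},\end{cases}
\qquad
\eta_k=-\frac{(\gamma_k-1)\|g_k\|^2+\beta_kg_k^Td_{k-1}}{g_k^Tp_k}. \tag{1.1}
$$

Here $p_k\ne0$, $0<\theta<1$, $\gamma_k\in[\bar\gamma_1,\bar\gamma_2]$ and $0<\bar\gamma_1\le1\le\bar\gamma_2$. The second case gives $g_k^Td_k=-\gamma_k\|g_k\|^2$. Their global convergence theorem assumes, among other things, the safeguard

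$$
\beta_k\ge\nu_k:=\min\left\{\frac{-1}{\|d_{k-1}\|\min\{\bar\nu_1,\|g_{k-1}\|\}},\ \bar\nu_2\frac{g_{k-1}^Td_{k-1}}{\|d_{k-1}\|^2}\right\},\qquad \bar\nu_1,\bar\nu_2>0. \tag{1.2}
$$

That theorem treats all admissible $\gamma_k$ alike, and the effect of $\gamma_k$ is examined only numerically. We ask whether $\gamma_k$ can change the order of convergence, and how wide its interval must be for this to happen.

The relevant quantities are

$$
\rho=\frac{\bar\gamma_2-\bar\gamma_1}{\bar\gamma_2+\bar\gamma_1}\,\frac{\sqrt{1-\theta^2}}{\theta},\qquad \bar\rho=\Big(1+\frac{\bar\gamma_2}{\bar\gamma_1}\Big)\rho .
$$

Let $f$ be convex with an $L$-Lipschitz gradient, and let $R$ be the distance from $x_0$ to the set of minimizers. Suppose that line searches are exact, $p_k\in\operatorname{span}\{g_0,\dots,g_k\}$, and the dimension is unrestricted. We show that the best achievable worst-case value of $f_N-f^*$ is as follows.

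| Interval for $\gamma_k$ | Choice of $\beta_k$ | Error |
|---|---|---|
| fixed, with $\bar\gamma_1<\bar\gamma_2$ | any real number | $\Theta(LR^2/N^2)$ |
| $\{1\}$ | any real number | $\Theta(LR^2/N)$ |
| any | subject to (1.2) | $\Theta(LR^2)$ |

More precisely, for $0<\rho\le1$ we construct a member with error $O(LR^2/(\rho N)^2)$, also under inexact line searches. Conversely, with exact searches no member beats the order $LR^2/N$ while $\bar\rho^{\,2}N\log N$ is below an absolute constant. Thus, for narrow intervals, acceleration begins after $\rho^{-2}$ iterations, up to a logarithmic factor.

Negative results are known for particular methods. The Fletcher–Reeves and Polak–Ribière methods are treated in [4,12]. Kuruzov, Dorofeev and Gasnikov [9] show that exact minimization over the plane of $g_k$ and $d_{k-1}$ is not accelerated on strongly convex functions. Heavy-ball methods with constant or predetermined coefficients are treated in [7,10]. Our lower bound on the convex class uses one explicit function for each $N$. It holds for every sequence $\beta_k$, of either sign, even one chosen with full knowledge of the function.

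Accelerated methods with line searches are also known [3,5,8,14]. They use auxiliary points, additional searches or subspace minimization. Our method performs one search from the current iterate, and its third term may be arbitrarily small relative to $g_k$. The auxiliary sequence and distance potential in our analysis follow Nesterov's method [2,13]. Our hard function combines Nesterov's tridiagonal chain [13] with a planar rotation related to Powell's jamming example [15].

Section 2 presents the method and Sect. 3 proves its rate. Section 4 contains the lower bounds.

## 2 An accelerated member of the family

We allow each stepsize to be either an exact minimizer along $d_k$ or any stepsize satisfying the generalized strong Wolfe conditions

$$
f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k,\qquad \sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k,
$$

where $0<\delta<\sigma_1<1$ and $\sigma_2>0$. Put $\Delta_k=f_k-f_{k+1}$. We use only the consequences

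$$
\Delta_k\ge0,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad g_{k+1}^Ts_k\le(\chi-1)\Delta_k . \tag{2.1}
$$

Here $(\sigma,\chi)=(0,1)$ for exact searches and $(\sigma,\chi)=(\sigma_1,1+\sigma_2/\delta)$ in general.

Assume $\bar\gamma_1<\bar\gamma_2$, and set

$$
\varepsilon=\min\{\rho,\tfrac14\},\quad P=(1-\sigma)^{-2},\quad M=2\lceil75P\chi/\varepsilon\rceil,\quad \Gamma=2000P\chi,\quad \lambda_k=\frac{1+\lfloor k/M\rfloor}{\Gamma ML}.
$$

For a scalar $r$, let $r^\pm=\max\{\pm r,0\}$.

**Algorithm A3TCG**

**Step 0** Given $x_0$, put $z_0=x_0$, $u_0=0$ and $k=0$.

**Step 1** If $g_k=0$, stop. Otherwise compute
$$
w_k=z_k+u_k-x_k,\quad r_k=g_k^Tw_k,\quad a_k=\lambda_k+\frac{r_k^+}{2\|g_k\|^2},\quad e_k=\min\Big\{1,\frac{\varepsilon\lambda_k\|g_k\|}{\|u_k\|}\Big\}u_k,
$$
with $e_k=0$ if $u_k=0$.

**Step 2** Put $z_{k+1}=z_k-a_kg_k$ and $u_{k+1}=u_k-a_kg_k-e_k$.

**Step 3** Search from $x_k$ along $D_k=z_{k+1}+u_{k+1}-x_k$ to obtain $x_{k+1}=x_k+t_kD_k$.

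**Step 4** Increase $k$ by one and return to Step 1.

Since $D_k=w_k-2a_kg_k-e_k$ and $\|e_k\|\le\lambda_k\|g_k\|/4$, the number $q_k=-g_k^TD_k$ satisfies

$$
0<q_k=r_k^-+2\lambda_k\|g_k\|^2+g_k^Te_k\le r_k^-+3\lambda_k\|g_k\|^2. \tag{2.2}
$$

Moreover, $w_0=0$ and $w_{k+1}=(1-t_k)D_k$. The conditions (2.1) are invariant under positive scaling of the direction.

**Lemma 1** *Up to positive factors, the directions $D_k$ have the form (1.1), with $\gamma_k\in\{\bar\gamma_1,\bar\gamma_2\}$ and $p_k\in\operatorname{span}\{g_0,\dots,g_k\}$.*

*Proof* The direction $D_0$ is a positive multiple of $-g_0$. For $k\ge1$, let $e_k^\perp$ be the component of $e_k$ orthogonal to $g_k$. Then $D_k=w_k-b_kg_k-e_k^\perp$ with $b_k>\lambda_k$. Define

$$
c_k=\gamma_k\|g_k\|^2/q_k,\qquad d_k=c_kD_k,\qquad p_k=(1-c_kb_k)g_k-c_ke_k^\perp,
$$

and define $\beta_k$ by $\beta_kd_{k-1}=c_kw_k$. Then $d_k=-g_k+\beta_kd_{k-1}+p_k$ and $g_k^Td_k=-\gamma_k\|g_k\|^2$.

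Let $\varpi=(\bar\gamma_2-\bar\gamma_1)/(\bar\gamma_2+\bar\gamma_1)$. Because $(1+\varpi)\bar\gamma_1=(1-\varpi)\bar\gamma_2$, one of the two endpoint choices of $\gamma_k$ gives $|1/(c_kb_k)-1|\ge\varpi$. For this choice, the tangent of the angle between $p_k$ and the line $\mathbb Rg_k$ is at most

$$
\frac{\varepsilon\lambda_k}{\varpi b_k}<\frac{\sqrt{1-\theta^2}}{\theta}.
$$

Hence the second case of (1.1) applies, and its formula gives $\eta_k=1$. Finally, $u_k$ is a combination of earlier gradients. □

Note that $\beta_k<0$ precisely when $t_{k-1}>1$.

## 3 Convergence analysis

**Assumption 1** The function $f$ is convex, its gradient is $L$-Lipschitz on $\mathbb R^n$, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

We may suppose that $g_k\neq0$ for all $k$. The standard inequality for smooth convex functions [13, Theorem 2.1.5] and (2.1) give

$$
\frac{\|y_k\|^2}{2L}\le f_k-f_{k+1}+g_{k+1}^Ts_k\le\chi\Delta_k. \tag{3.1}
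$$

**Lemma 2** *Under Assumption 1, Algorithm A3TCG satisfies, for every $K\ge1$,*

$$
2\sum_{k<K}\lambda_k(f_k-f^*)\le R^2+\sum_{k<K}\big(T_k+4P\chi\lambda_k\Delta_k\big),
$$

*where $T_k=15P\lambda_k^2\|g_k\|^2-2\varepsilon\lambda_k\|g_k\|\|u_k\|$.*

*Proof* Let $\Phi_k=\|z_k-x^*\|^2+\|u_k\|^2$. Expanding the squares gives

$$
\Phi_{k+1}-\Phi_k=-2a_kg_k^T(x_k-x^*)+\big[-2a_kr_k+2a_k^2\|g_k\|^2+2a_kg_k^Te_k\big]+\|u_k-e_k\|^2-\|u_k\|^2 .
$$

By convexity, the first term is at most $-2\lambda_k(f_k-f^*)$.

If $r_k<0$, the bracket is at most $2\lambda_kr_k^-+2.5\lambda_k^2\|g_k\|^2$. If $r_k\ge0$, then $r_k=2(a_k-\lambda_k)\|g_k\|^2$, and the bracket is at most $(4.5a_k\lambda_k-2a_k^2)\|g_k\|^2\le2.6\lambda_k^2\|g_k\|^2$.

Also $\|u_k-e_k\|=(\|u_k\|-\varepsilon\lambda_k\|g_k\|)^+$. Therefore

$$
\Phi_{k+1}-\Phi_k\le-2\lambda_k(f_k-f^*)+2\lambda_kr_k^-+3\lambda_k^2\|g_k\|^2-2\varepsilon\lambda_k\|g_k\|\|u_k\|. \tag{3.2}
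$$

Next, $r_{k+1}=(1-t_k)g_{k+1}^TD_k$. By (2.1), we have $r_{k+1}^-\le\sigma q_k$ if $t_k\le1$, and $r_{k+1}^-\le(g_{k+1}^Ts_k)^+\le\chi\Delta_k$ if $t_k>1$. With (2.2), this yields

$$
r_{k+1}^-\le\sigma r_k^-+3\lambda_k\|g_k\|^2+\chi\Delta_k .
$$

Since $r_0=0$, $\lambda_{k+i}\le(i+1)\lambda_k$ and $\sum_{i\ge1}(i+1)\sigma^{i-1}\le2P$, we obtain

$$
\sum_{k<K}\lambda_kr_k^-\le2P\sum_{k<K}\big(3\lambda_k^2\|g_k\|^2+\chi\lambda_k\Delta_k\big).
$$

Summing (3.2) proves the claim. □

The next lemma explains why a small third term suffices. If the gradient hardly changes during $M$ steps, then $u_k$ becomes large and the negative part of $T_k$ dominates. If the gradient changes substantially, then $f$ decreases by (3.1).

**Lemma 3** *Suppose that Assumption 1 holds. Let $i$ be a multiple of $M$, let $I=\{i,\dots,i+M-1\}$, and let $\lambda=\lambda_i$. Then*

$$
\sum_{k\in I}T_k\le750P\chi L\lambda^2M^2(f_i-f_{i+M}).
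$$

*Proof* Note that $\lambda_k=\lambda$ on $I$. Put $G=\|g_i\|$ and $V=\sum_{k\in I}\|y_k\|$. By (3.1), $V^2\le2L\chi M(f_i-f_{i+M})$.

If $V\ge G/4$, then $\|g_k\|\le5V$ on $I$. Thus $\sum_IT_k\le375P\lambda^2MV^2$, as required.

If $V<G/4$, then $\frac34G\le g_i^Tg_k/G\le\|g_k\|\le\frac54G$ on $I$. Consequently,

$$
g_i^T(u_k-u_{k+1})/G\ge\big(\tfrac34-\tfrac5{16}\big)\lambda G=\tfrac7{16}\lambda G .
$$

Pairing $u_k$ with $u_{k+M/2}$ gives $\sum_I\|u_k\|\ge\frac7{64}M^2\lambda G$. Since $\varepsilon M\ge150P$,

$$
\sum_IT_k\le\big(\tfrac{375}{16}P-\tfrac{21}{128}\varepsilon M\big)M\lambda^2G^2\le0 . \qquad\square
$$

**Theorem 1** *Suppose that Assumption 1 holds and $\bar\gamma_1<\bar\gamma_2$. For any stepsizes satisfying (2.1), Algorithm A3TCG gives*

$$
f_N-f^*\le C\,\frac{LR^2}{\min\{\rho,1\}^2N^2}\qquad(N\ge1),
$$

*where $C$ depends only on $\sigma$ and $\chi$.*

*Proof* Let $E_j=f_{jM}-f^*$. On the $j$th block of $M$ iterations, $\lambda=j/(\Gamma ML)$, and

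$$
750P\chi L\lambda^2M^2+4P\chi\lambda\le j^2/(2\Gamma L).
$$

Lemmas 2 and 3, together with the monotonicity of $f_k$, give

$$
\sum_{j=1}^m2jE_j\le\Gamma LR^2+\tfrac12\sum_{j=1}^mj^2(E_{j-1}-E_j)
=\Gamma LR^2+\tfrac12E_0+\sum_{j=1}^{m-1}(j+\tfrac12)E_j-\tfrac12m^2E_m .
$$

Hence $m^2E_m\le(2\Gamma+1)LR^2$. For $N\ge M$, take $m=\lfloor N/M\rfloor$. For $N<M$, use $E_0\le LR^2/2$. □

The order $N^{-2}$ is optimal. Indeed, in dimension at least $2N+1$, there is a function on which every method with $x_k\in x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$ has error at least $3LR^2/(32(N+1)^2)$ [13, Theorem 2.1.7].

If $f$ is also $\mu$-strongly convex, we may take $R^2=2(f_0-f^*)/\mu$. Restarting the algorithm then halves the error every $O(\sqrt{L/\mu}/\min\{\rho,1\})$ iterations.

For comparison, the rate $1/N$ needs no third term. The following is a line search version of the heavy-ball estimate in [6].

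**Proposition 1** *Under Assumption 1, exact line searches with $\gamma_k=1$, $p_k=g_k$ and $\beta_k=1-L\alpha_{k-1}$ give $f_N-f^*\le LR^2/(2(N+1))$.*

*Proof* The points $\hat z_k=x_0-L^{-1}\sum_{j<k}g_j$ satisfy $d_k=L(\hat z_{k+1}-x_k)$, by induction. Thus $g_k^T(\hat z_k-x_k)=0$. Since $g_k^T(x_k-x^*)\ge f_k-f^*+\|g_k\|^2/(2L)$,

$$
\|\hat z_{k+1}-x^*\|^2\le\|\hat z_k-x^*\|^2-2(f_k-f^*)/L .
$$

Sum over $k\le N$ and use monotonicity. □

## 4 Lower bounds for all choices of the parameters

The auxiliary notation in this section is independent of that in Sects. 2 and 3. A *run* is any sequence generated by (1.1) with exact line searches and $d_k\in\operatorname{span}\{g_0,\dots,g_k\}$. The span condition holds if $p_k$ lies in this span or if $\gamma_k=1$. We place no restriction on how the parameters are selected.

Since $g_k^Td_{k-1}=0$, splitting $p_k$ into components parallel and orthogonal to $g_k$ gives

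$$
d_k=\beta_kd_{k-1}-\gamma_k(g_k+e_k),\qquad g_k^Te_k=0,\qquad\|e_k\|\le\omega\|g_k\|, \tag{4.1}
$$

with $\omega=\bar\rho$. A steepest descent step has this form with $\beta_k=0$, $\gamma_k=1$ and $e_k=0$. We say that a run has *width* $\omega$ if (4.1) holds for all $k\ge1$. Runs with $\gamma_k\equiv1$ or $p_k\equiv g_k$ have width zero.

**The function.** Fix $N\ge2$ and $J\ge3$, and put $r=\sqrt N$ and $a=1/(16N)$. Write $x=(t,z)$ and $z=(u,w)$, where $t\in\mathbb R$, $u\in\mathbb R^2$ and $w=(w_0,\dots,w_N)$. With the convention $w_{N+1}=0$, define

$$
Q(z)=\tfrac12\|u\|^2-aw_0+\phi(w_0/r-w_1)+\tfrac12\sum_{i=1}^N(w_i-w_{i+1})^2,\qquad
\phi(\zeta)=\tfrac12\big((|\zeta|-2)^+\big)^2 .
$$

Let $z_1$ have $u$-part $(1/J,1)$, let $v_0$ have $u$-part $(J,0)$, and let both have zero $w$-part. For a large number $T$, set

$$
x_1=(0,z_1),\qquad x_0=(T,z_0),\qquad z_0=z_1+v_0,
$$

$$
F(x)=Q(z)-\frac tT+\frac12\Big(\big(t-T+J+T^{-1}+\hat c^{\,T}(z-z_0)\big)^+\Big)^2,\qquad
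\hat c=\frac{Jv_0/T-\nabla Q(z_0)}{J+T^{-1}} .
$$

We call the last term of $F$ the hinge. Finally, put $f=\Psi\circ F$, where $\Psi(\zeta)=0$ for $\zeta\le-\frac78$ and $\Psi'(\zeta)=\min\{1,8\zeta+7\}$ otherwise.

The first search will move far from the minimizers, from $t=T$ to $t=0$. We shall show that the run cannot return to $t=T/2$.

Below, $C$ denotes absolute constants. "For large $T$" means that $T$ exceeds a threshold depending on the fixed parameters but not on the run. We follow the polygonal path through $x_1,\dots,x_N$. If it meets the hyperplane $t=T/2$, we stop it at the first such point, shortening its last step. All subsequent estimates concern this *stopped path*.

Let $m$ be the vector in $z$-space with $u=0$, $w_0=1$ and $w_1=\dots=w_N=1/r$. Thus $\|m\|=\sqrt2$.

**Lemma 4** *For large $T$, the function $f$ is convex, has bounded level sets and a 200-Lipschitz gradient, and attains its minimum 0 within distance $7J$ of $x_0$. Every run from $x_0$ reaches $x_1$ in its first step. On the stopped path,*

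$$
f\ge\tfrac3{16},\qquad|Q|\le\tfrac32,\qquad\|z\|\le CN,\qquad\sum_{k\ge1}\Delta_k\le2,\qquad\sum_{k\ge1}\|u_{k+1}-u_k\|\le2r. \tag{4.2}
$$

*Near this path, $f$ differs from $Q-t/T$ by a constant. At its vertices,*

$$
g_k=(-1/T,\xi_k),\qquad \xi_k=\nabla Q(z_k),\qquad m^T\xi_k=-a,\qquad\|\xi_k\|\ge a/\sqrt2. \tag{4.3}
$$

*Proof* Let $Z^2=2\phi(w_0/r-w_1)+\sum_{i=1}^N(w_i-w_{i+1})^2$. Then $|w_0|\le2r+2NZ$ and $|w_i|\le rZ$ for $i\ge1$. Hence

$$
Q\ge\tfrac12\|u\|^2+\tfrac12Z^2-\tfrac18Z-\tfrac1{8r}\ge-\tfrac18,
$$

and $Q\le\frac32$ implies $\|z\|\le CN$.

For large $T$ we have $\|\hat c\|\le2$, so $F$ is convex with a 9-Lipschitz gradient. It is coercive, and minimizing first over $t$ shows that $F\ge-2$. Thus $\|\nabla F\|^2\le23$ wherever $F\le-\frac34$. Since $\Psi'$ is 8-Lipschitz and constant above $-\frac34$, the stated regularity of $f$ follows.

The hinge vanishes at $(T-5J,0)$, where $F=-1+5J/T\le-\frac78$. This point minimizes $f$ and is within $7J$ of $x_0$.

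By the choice of $\hat c$, we have $g_0=(J/T)(T,v_0)$. The hinge vanishes near $x_1$, and $\nabla F(x_1)^T(T,v_0)=0$. As $F$ is strictly convex along this line, the first search ends at $x_1$.

On the stopped path, $F\le F(x_1)\le1$ and $t\le T/2$. Thus $Q\le\frac32$ and $\|z\|\le CN$, and the hinge vanishes nearby for large $T$. It follows that $F=Q-t/T\ge-\frac58$. This gives $f\ge\frac3{16}$ and $\sum\Delta_k\le2$.

The slope at the end of each step is nonpositive, so $\Delta_k\ge\frac12\|u_{k+1}-u_k\|^2$. The Cauchy–Schwarz inequality gives the last bound in (4.2).

Finally, the span condition implies inductively that $w_i=0$ at $x_k$ for $i\ge k-1$. In particular, $w_N=0$ along the path. The identity $m^T\nabla Q=-a+w_N/r$ now gives (4.3). □

If the $t$-component of $d_k$ is nonzero, define $v_k$ and $h_k$ by

$$
d_k\in\mathbb R\,(T,v_k),\qquad x_{k+1}=x_k+h_k(T,v_k).
$$

Otherwise put $\|v_k\|=\infty$ and $h_k=0$. In either case $h_k$ is the change in $t/T$. We first show that a large $\|v_k\|$ cannot become small again.

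**Lemma 5** *For every $\omega\ge0$ there is $\Lambda\ge J$, depending only on $N$, $J$ and $\omega$, with the following property for large $T$. If a run has width $\omega$ and $\|v_k\|>\Lambda$, then $\sum_{j\ge k}|h_j|\le\frac18$.*

*Proof* Let $b=(T,0)$ and $b'=(T,-m/a)$. Then $\|b-b'\|\le23N$, and $g_j^Tb'=0$ for $j\geq1$ by (4.3).

Put $\delta_j=\operatorname{dist}(b',\mathbb Rd_j)$. The vectors $b'$, $d_{j-1}$ and $e_j$ are all orthogonal to $g_j$. Hence, for any scalar $\alpha$ and $\zeta=|\alpha|\gamma_j\|g_j\|$, formula (4.1) gives

$$
\|b'-\alpha d_j\|^2\ge\big((\delta_{j-1}-\omega\zeta)^+\big)^2+\zeta^2\ge\frac{\delta_{j-1}^2}{1+\omega^2}.
$$

If $T\ge\Lambda$ and $\|v_k\|>\Lambda$, then $\operatorname{dist}(b,\mathbb Rd_k)\ge\Lambda/2$. For $j\ge k$, it follows that

$$
\|v_j\|\ge\operatorname{dist}(b,\mathbb Rd_j)\ge(\Lambda/2-23N)(1+\omega^2)^{-N/2}-23N .
$$

Since $|h_j|\le CN/\|v_j\|$ by (4.2), a sufficiently large $\Lambda$ works. □

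We now treat the steps before $\|v_k\|$ first exceeds $\Lambda$. Choose

$$
J=B'r,\qquad\omega=\frac{c}{\sqrt{N\log_2N}}. \tag{4.4}
$$

We shall fix a large absolute constant $B$, then a much larger $B'$, and finally a small $c>0$. The constants $C$ do not depend on these choices.

For the steps in question, (4.1) can be rescaled to read

$$
(T,v_k)=\kappa_k(T,v_{k-1})-\tau_k(g_k+e_k)
$$

with real $\kappa_k,\tau_k$. The first component gives $\kappa_k-1=\tau_k(g_k+e_k)^t/T$, where the superscript denotes the $t$-component. Absorbing this small term into the perturbation, and using $\|v_{k-1}\|\le\Lambda$ and (4.3), we obtain for large $T$

$$
v_k=v_{k-1}-\tau_k(\xi_k+\tilde e_k),\qquad\|\tilde e_k\|\le2\omega\|\xi_k\|,\qquad\xi_k^Tv_{k-1}=1. \tag{4.5}
$$

The last equality is the exact line search condition. Define

$$
\ell_k=|\tau_k|\|\xi_k\|,\qquad S_k^2=J^2+\sum_{j=1}^k\ell_j^2,\qquad\Theta_k=\sum_{j=1}^k\tau_j,\qquad H_k=\|v_k\|^2+2\Theta_k .
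$$

Then $\sum_{j\le k}\ell_j\le rS_k$, $H_0=J^2$, and

$$
H_k-H_{k-1}=\tau_k^2\|\xi_k+\tilde e_k\|^2-2\tau_k\tilde e_k^Tv_{k-1}. \tag{4.6}
$$

Taking the inner product of (4.5) with $m$ and summing gives $|\Theta_k|\le23N(\|v_k\|+S_k)$. With $\bar v_k=\max_{j\le k}\|v_j\|$, summing (4.6) therefore gives

$$
\bar v_k^2\le2S_k^2+4\omega rS_k\bar v_k+46N(\bar v_k+S_k).
$$

Consequently,

$$
\bar v_k\le C(S_k+N). \tag{4.7}
$$

If $S_k\ge N$ and $c$ is small, the same relations yield

$$
\bar v_k\le CS_k,\qquad\max_{j\le k}|\Theta_j|\le CNS_k,\qquad H_k\ge\tfrac12S_k^2-C\omega rS_k^2\ge\tfrac14S_k^2. \tag{4.8}
$$

While $S_k$ is small, the motion in the $u$-plane nearly conserves its angular momentum.

**Lemma 6** *For any fixed $B\ge2$, if $B'$ is large enough and $c$ small enough, then the steps obeying (4.5) with $S_k<BN$ satisfy $\sum|h_k|\le\frac18$.*

*Proof* Write $v_k=(n_k,v_k^w)$, and let $J_k=|\det(u_{k+1},n_k)|$. For $k\ge1$, also $J_k=|\det(u_k,n_k)|$. We prove by induction that

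$$
\|n_k\|\ge S_k/3,\qquad\|v_k^w\|\le S_k/3,\qquad|J_k-J|\le J/2, \tag{4.9}
$$

and that $|w_0|\le2r$ and $w_1=\dots=w_N=0$ at $x_{k+1}$. These statements hold for $k=0$.

Suppose that they hold before step $k$, and let $1\le j\le k$. Then $\xi_j=(u_j,-a,0,\dots,0)$, so $d_j$ has no components along $w_1,\dots,w_N$. By (4.5) and (4.9),

$$
|u_j^Tn_{j-1}|\le1+aS_{j-1}/3\le B .
$$

Taking $B'\ge2B$, we get

$$
J/2\le\|u_j\|\|n_{j-1}\|\le2J. \tag{4.10}
$$

By (4.7), $\|n_{j-1}\|\le CBN$. Thus both $a/\|\xi_j\|$ and $|\cos\angle(u_j,n_{j-1})|$ are at most $CB/J$.

Put $\psi=2\omega+CB/J$. Our choices make $\psi r$ as small as desired. The increment $n_j-n_{j-1}$ has norm at least $(1-\psi)\ell_j$, and its inner product with $n_{j-1}$ has modulus at most $\psi\ell_j\|n_{j-1}\|$. Therefore

$$
\|n_j\|^2\ge\|n_{j-1}\|^2-2\psi\ell_j\|n_{j-1}\|+\tfrac12\ell_j^2\ge(1-4\psi^2)\|n_{j-1}\|^2+\tfrac14\ell_j^2 .
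$$

Since $(1-4\psi^2)^N\ge\frac12$, we obtain $\|n_k\|^2\ge S_k^2/8$. Also $\|v_k^w\|\le\psi\sum_{j\le k}\ell_j\le S_k/3$.

In the determinant $\det(u_j,n_j)$, the term $-\tau_ju_j$ of (4.5) cancels. Hence, with $\pi_j=\ell_j/S_{j-1}$, (4.10) gives

$$
|J_j-J_{j-1}|\le2\omega\ell_j\|u_j\|\le12\,\omega J\pi_j .
$$

Now $\prod_{j\le k}(1+\pi_j^2)=S_k^2/J^2\le N$. The terms with $\pi_j\le1$ have squared sum at most $\log_2N$. There are at most $\log_2N$ other terms, and their squared sum is at most $N$. Applying the Cauchy–Schwarz inequality to both groups gives $\sum\pi_j\le2\sqrt{N\log_2N}$. Thus $|J_k-J|\le24cJ\le J/2$.

Since $\|v_j^w\|\le\|n_j\|$, the total change in $w_0$ is at most $\sum\|u_{j+1}-u_j\|\le2r$. This completes the induction. Finally,

$$
\sum|h_k|=\sum\frac{\|u_{k+1}-u_k\|}{\|n_k\|}\le\frac{6r}J\le\frac18
$$

when $B'\ge48$. □

Once $S_k$ is large, individual steps are harder to bound, but their signed sum is small.

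**Lemma 7** *For a sufficiently large absolute constant $B$ and small $c$, any consecutive steps $i,\dots,k$ obeying (4.5) with $S_i\ge BN$ satisfy $|\sum_{j=i}^kh_j|\le\frac18$.*

*Proof* Let $z^\circ$ have $u=0$, $w_0^\circ=aN(N+1)$ and $w_l^\circ=ar(N+1-l)$ for $1\le l\le N$. Put $c_0=aw_0^\circ\le1$. With $\zeta=w_0/r-w_1$, direct calculation gives

$$
\nabla Q(z)^T(z-z^\circ)=2Q(z)+c_0+E(z),\qquad E(z)=2|\phi'(\zeta)|+ar\big(\zeta-\phi'(\zeta)\big).
$$

Since $\partial Q/\partial w_0=-a+\phi'(\zeta)/r$ and $|\zeta-\phi'(\zeta)|\le2$, (4.3) implies $|E(z_j)|\le8r\|\xi_j\|$. Also $\|z_j-z^\circ\|\le CN$.

Define
$$
V_j=v_j^T(z_{j+1}-z^\circ)+\Theta_j\big(2Q(z_{j+1})+c_0\big).
$$
Using (4.5) and $Q(z_{j+1})-Q(z_j)=h_j-\Delta_j$, we find

$$
h_jH_j=V_j-V_{j-1}+2\Theta_j\Delta_j+\tau_j\big(E(z_j)+\tilde e_j^T(z_j-z^\circ)\big).
$$

Let $A_l=\sum_{j=i}^lh_jH_j$. By (4.2) and (4.8), the telescoping terms and the sum involving $\Delta_j$ are at most $CNS_l$ in modulus. The remaining sum is at most $C(r+\omega N)rS_l\le CNS_l$. Hence $|A_l|\le CNS_l$.

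Summation by parts gives

$$
\sum_{j=i}^kh_j=\frac{A_k}{H_k}+\sum_{j=i}^{k-1}A_j\Big(\frac1{H_j}-\frac1{H_{j+1}}\Big).
$$

By (4.6) and (4.8), $|H_{j+1}-H_j|\le C(\ell_{j+1}^2+\omega^2S_j^2)$. Moreover,

$$
\frac{\ell_{j+1}^2}{S_jS_{j+1}^2}\le2\Big(\frac1{S_j}-\frac1{S_{j+1}}\Big).
$$

It follows that

$$
\Big|\sum_{j=i}^kh_j\Big|\le\frac{CN(1+N\omega^2)}{S_i}\le\frac CB . \qquad\square
$$

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For every $N\ge2$, there are a function on $\mathbb R^{N+4}$ with bounded level sets and a starting point, satisfying Assumption 1, such that every run of width at most $c/\sqrt{N\log_2N}$ has*

$$
f_N-f^*\ge c\,\frac{LR^2}{N}.
$$

*This covers all runs if $\bar\rho^{\,2}N\log_2N\le c^2$. For any $\bar\rho$, it covers all runs with $\gamma_k\equiv1$ or $p_k\equiv g_k$.*

*Proof* Use (4.4), choosing $B$ by Lemma 7 and then $B'$ and $c$ by Lemmas 6 and 7. Choose $\Lambda$ by Lemma 5, and take $T$ large.

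Split the stopped path into three consecutive parts, any of which may be empty. The last begins at the first step with $\|v_k\|>\Lambda$. The earlier steps are divided according to whether $S_k<BN$.

By Lemmas 5–7, each part changes $t/T$ by at most $\frac18$. The path therefore never reaches $t=T/2$, and Lemma 4 gives $f_N-f^*\ge\frac3{16}$. We have $L=200$ and $R=7B'\sqrt N$, so the assertion follows after decreasing $c$. □

In particular, for $\bar\gamma_2\le2\bar\gamma_1$ and $\rho\to0$, take $N$ of order $\rho^{-2}/\log(1/\rho)$. Theorem 2 shows that the factor $\rho^{-2}$ in Theorem 1 cannot be replaced by $o(\rho^{-2}/\log(1/\rho))$, for any choice of runs.

The same function shows that the negative values of $\beta_k$ in Algorithm A3TCG are necessary.

**Theorem 3** *Fix $\theta$, $\bar\gamma_1$, $\bar\gamma_2$, $\bar\nu_1$ and $\bar\nu_2$. For every $N\ge2$, there are a function on $\mathbb R^{N+4}$ with bounded level sets and a starting point, satisfying Assumption 1, such that every run obeying (1.2) has*

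$$
f_N-f^*\ge10^{-6}LR^2 .
$$

*Proof* Take $J=3$ and $\omega=\bar\rho$. The norm of $g_0$ and the gradient norms on the stopped path are bounded above and away from zero, independently of large $T$. Hence $|\nu_k|\|d_{k-1}\|$ is bounded independently of $T$.

We have $d_0^t<0$. If no direction on the stopped path has positive $t$-component, the path stays in $t\le0$. Otherwise, let $k$ be the first index with $d_k^t>0$. By (1.2) and (4.1),

$$
d_k^t\le|\nu_k|\|d_{k-1}\|+\bar\gamma_2(1+\bar\rho)\|g_k\|\le C_1,
$$

where $C_1$ is independent of $T$. Writing $d_k^z$ for the $z$-part of $d_k$, we also have

$$
\bar\gamma_1a^2/2\le-g_k^Td_k=d_k^t/T-\xi_k^Td_k^z .
$$

Thus $\|d_k^z\|\ge c_1>0$ for large $T$, with $c_1$ independent of $T$. It follows that $\|v_k\|\ge c_1T/C_1>\Lambda$.

The earlier steps do not increase $t$, so Lemma 5 keeps the path in $t\le T/8$. In both cases, Lemma 4 gives $f_N-f^*\ge\frac3{16}$, with $L=200$ and $R=21$. □

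Theorem 3 is consistent with the convergence theorem of [1], which concerns a fixed function and Wolfe stepsizes.

## 5 Conclusion

The descent parameter changes the attainable worst-case order of the family (1.1). Any interval of positive length for $\gamma_k$ permits the optimal rate on smooth convex functions, provided $\beta_k$ may be negative. With exact line searches and directions in the span of the gradients, fixing $\gamma_k=1$ or imposing (1.2) rules out that rate. For narrow intervals, the transition from $1/N$ occurs near $N=\rho^{-2}$, up to a logarithm.

The lower bounds use a very long first step and are stated in terms of the initial distance to a minimizer. They give no corresponding bound in terms of the diameter of the level set or a condition number, and we do not claim them for Wolfe stepsizes. Whether the factor $\rho^{-2}$ remains necessary when $N$ is much larger than $\rho^{-2}$ is open. The constants in Algorithm A3TCG were chosen for the proof, and we have not tested it numerically.
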